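# When Fixed-Time Stability Needs No Small-Gain Condition: An Exact Criterion for Signed Networks of Scalar Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when fixed-time stability (FxTS) of an interconnection requires no restriction on the coupling strengths. We consider networks of scalar subsystems whose drifts are known only through a fixed-time lower bound. The couplings have prescribed signs and prescribed odd, increasing shapes that are $\mathcal C^1$ away from zero. We prove that FxTS holds for all such drifts and all strengths if and only if three conditions hold: every cycle has length two, every cycle is negative, and the signals that a node sends into cycles with different neighbors are proportional. The last condition has no linear counterpart, and for power-law couplings it tolerates no mismatch of exponents. When the three conditions hold, we also find the exact worst-case settling time. An explicit four-node chain shows that, without the third condition, convergence can fail at suitable strengths whichever admissible drifts are used.

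## I. Introduction

A fixed-time stable system reaches its equilibrium within a time that is bounded uniformly in the initial state [3]. For interconnections, this property has been established by time-scale separation [5] and by small-gain arguments [1], [2], [6], which build on fixed-time input-to-state stability (FxT ISS) [4]. In particular, Tang, Krstic and Poveda [1, Thm. 2] study

$$\dot x=f(x)+\varepsilon_1(\lfloor y\rceil^p+\lfloor y\rceil^q),\qquad \dot y=g(y)-\varepsilon_2\lfloor x\rceil^r, \tag{1}$$

where $f,g$ are arbitrary continuous functions obeying fixed-time bounds. They prove FxTS when $\varepsilon_1^r\varepsilon_2$ is small and $pr,qr$ lie in an interval around one, and they propose allowing more cross terms. Their sequel [2, Prop. 1] does so for two subsystems, again with weak couplings and restricted exponents. It is natural to ask for which interconnections such restrictions can be removed altogether.

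For linear systems, this is the classical question of sign stability. Quirk and Ruppert [7] showed that a sign pattern with negative diagonal is stable for all magnitudes exactly when all cycles through two or more nodes are negative and have length two. Their conditions remain sufficient for nonlinear systems of Persidskii or Volterra type, in which every node sends the same signal to all its neighbors [8]–[10]. Other nonlinear sufficient conditions follow from contraction analysis [11]. In fixed-time systems, however, each cross term may carry its own exponent, and we are not aware of an exact criterion in that setting.

Our main contribution is such a criterion, for scalar nodes and odd increasing couplings that are $\mathcal C^1$ away from zero. FxTS holds for all admissible drifts and all strengths if and only if the conditions of [7] hold and each node sends proportional signals to its different reciprocal neighbors. The main difficulty is the necessity of proportionality. We show that, after any mismatch, suitably placed *dissipation* sustains an oscillation. Our second main result is the exact worst-case settling time of the networks that satisfy the criterion.

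Two examples accompany these results. The first shows that (1) is FxTS for all positive strengths and exponents. The second is a chain of four nodes with the same kind of negative feedback which, for every choice of admissible drifts, fails to converge at suitable strengths.

Section II gives the preliminaries. Section III contains the criterion and the examples, Section IV treats the settling time, and Section V concludes. The technical lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notation

The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning. We write $\lfloor s\rceil^r=|s|^r\operatorname{sgn}(s)$, $s_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$. The Euclidean norm is $|\cdot|$, and $|d|_\infty$ is the essential supremum of $|d(t)|$.

Vector fields are continuous, and statements about solutions refer to all maximal solutions. A *$\delta$-solution* of $\dot x=F(x)$ is a solution of $\dot x=F(x)+d(t)$, where $d$ is measurable and $|d_i(t)|\le\delta$ for all $i$ and $t$.

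### B. Fixed-time stability

We use the notions of [1], [3], [4].

**Definition 1.** The system $\dot x=F(x)+d$ is *FxT ISS* if, for bounded $d$, all solutions exist for $t\ge0$ and satisfy

$$|x(t)|\le\beta(|x(0)|,t)+\varrho(|d|_\infty).$$

Here $\varrho,\beta(\cdot,0)\in\mathcal K$. The function $\beta$ is continuous and nonincreasing in $t$, and $\beta(r,t)=0$ for $t\ge T(r)$, where $T$ is continuous and bounded with $T(0)=0$. The origin is *FxTS* if such an estimate holds for $d=0$. □

### C. Signed networks

A *signed graph* has nodes $1,\dots,n$ and finitely many arcs. An arc $e$ goes from a node $j(e)$ to a different node $i(e)$. It carries a sign $\sigma_e\in\{\pm1\}$ and a *shape* $h_e:\mathbb R\to\mathbb R$. Parallel arcs are allowed. Cycles are directed and do not repeat nodes, and the sign of a cycle is the product of the signs of its arcs.

**Assumption 1.** Every shape is odd, continuous, strictly increasing, and $\mathcal C^1$ on $\mathbb R\setminus\{0\}$. Every node has a given rate $\psi_i\in\mathcal K_\infty$ with

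$$T_i:=\int_0^\infty\frac{ds}{\psi_i(s)}<\infty .\qquad\square$$

A drift $f_i:\mathbb R\to\mathbb R$ is *admissible* if it is continuous and $\operatorname{sgn}(s)f_i(s)\le-\psi_i(|s|)$ for all $s$. The weakest admissible drift is $f_i^0(s)=-\operatorname{sgn}(s)\psi_i(|s|)$. The hypothesis on the drifts in [1, Thm. 2] is the case $\psi_i(s)=m_i(s^{2\alpha_i-1}+s^{2\beta_i-1})$, in which continuity forces $\alpha_i>1/2$.

A *realization* of the graph is a choice of admissible drifts and of strengths $\varepsilon_e>0$. It defines the system

$$\dot x_i=f_i(x_i)+u_i(x),\qquad u_i(x)=\sum_{e:\,i(e)=i}\sigma_e\varepsilon_eh_e(x_{j(e)}). \tag{2}$$

FxT ISS of (2) refers to an additive input $d$. We will use the following observation repeatedly.

**Lemma 1.** Suppose that all $\delta$-solutions of $\dot x=F(x)$ from a set $O$ stay in a compact set $\mathcal C$.

1. If $|\tilde F_i-F_i|\le\delta-\delta'$ near $\mathcal C$ for all $i$, then every $\delta'$-solution of $\dot x=\tilde F(x)$ from $O$ is a $\delta$-solution of $\dot x=F(x)$.
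2. Let $F$ be a realization of a subgraph. Give the remaining nodes the drifts $f_i^0$ and initial values in $(-1,1)$, and give the remaining arcs sufficiently small strengths. Then every solution of (2) whose subgraph coordinates start in $O$ restricts to a $\delta$-solution of $\dot x=F(x)$. □

*Proof.* In item 1, the solution is a $\delta$-solution for $F$ until it leaves a neighborhood of $\mathcal C$. It therefore stays in $\mathcal C$ and never leaves that neighborhood.

In item 2, make the total contribution of the new arcs smaller than $\delta$ and than every $\psi_i(1)$, whenever the old coordinates are near $\mathcal C$ and the new ones are in $[-1,1]$. The new coordinates then cannot reach $\pm1$, and the same argument applies. ∎

## III. Main Results

### A. Analysis

Consider the following conditions on the graph.

- **(C1)** Every cycle has length two.
- **(C2)** Every cycle is negative.
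- **(C3)** If two arcs leave the same node, enter different nodes, and each lies on a cycle, then their shapes are proportional.

All three pass to subgraphs. We also define

$$T^\star=\max_{\mathcal W}\sum_{i\in\mathcal W}T_i, \tag{3}$$

where $\mathcal W$ ranges over the sets of nodes visited by directed walks. A walk may revisit nodes, but each node is counted once. Equivalently, $\mathcal W$ ranges over unions of strongly connected components that form a directed chain.

**Theorem 1.** Under Assumption 1, the following are equivalent.

1. The graph satisfies (C1)–(C3).
2. Every realization is FxT ISS.
3. Every realization is FxTS.
4. Every solution of every realization converges to the origin.

If these statements hold, every solution of (2) vanishes for $t\ge T^\star$. If they fail, some realization has a nonempty open set of initial states whose solutions stay bounded away from the origin. Its drifts can be taken of the form $f_i(s)=f_i^0(s)-s\,p_i(s)^2$, with polynomials $p_i$. □

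*Proof.* Clearly 2 ⇒ 3 ⇒ 4.

Assume 1, and fix the strengths and $\kappa\in(0,1)$. Lemma 2 gives $\alpha,\varrho\in\mathcal K_\infty$ and $T\in\mathcal K$, with $T\le T^\star/(1-\kappa)$, such that

$$|x(t)|\le\alpha(r)\ \text{ for } t\ge0,\qquad |x(t)|\le\varrho(|d|_\infty)\ \text{ for } t\ge T(r), \tag{4}$$

where $r=\max\{|x(0)|,|d|_\infty\}$. Considering the two possible values of $r$ shows that Definition 1 holds with the gain $\alpha+\varrho$ and with $\beta(r,t)=\alpha(r)(2-t/T(r))_+$, $\beta(0,\cdot)=0$. This proves 2. Taking $d=0$ and letting $\kappa\to0$ gives $x(t)=0$ for $t\ge T^\star$.

Now assume that 1 fails. Call $g:\mathbb R\to\mathbb R$ a *damping* if it is continuous, vanishes near zero, and satisfies $sg(s)\le0$. Say that a subgraph *sustains motion* if, for some positive strengths and some dampings $g_i$ in place of the drifts, its system (2) has this property:

> There are $\delta>0$, a nonempty open set $O$ and a compact set $\mathcal C\not\ni0$ such that all $\delta$-solutions from $O$ stay in $\mathcal C$.

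If (C1) or (C2) fails, some cycle is positive or has length at least three. That cycle sustains motion by Lemma 3. Otherwise (C3) fails, so two negative cycles of length two share exactly one node and leave it through nonproportional shapes. Their union sustains motion by Lemma 5.

Take such a subgraph, and a compact interval containing all coordinates of a neighborhood of $\mathcal C$. The function $\sqrt{-g_i(s)/s}$ extends continuously to $s=0$. By Weierstrass' theorem, there are polynomials $q_i$ with $|g_i(s)+sq_i(s)^2|\le\delta/4$ on this interval. Choose $\Lambda>0$ with $|f_i^0|/\Lambda\le\delta/4$ there.

Replace $g_i(s)$ by $f_i^0(s)/\Lambda-sq_i(s)^2$. By item 1 of Lemma 1, all $\delta/2$-solutions from $O$ stay in $\mathcal C$. Multiplying the vector field by $\Lambda$ only rescales time and the tolerance, and it gives a realization of the subgraph with $p_i=\sqrt\Lambda\,q_i$. Item 2 of Lemma 1 extends it to the whole graph. This proves the last assertion, so 4 fails. ∎

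The Lyapunov function used in Lemma 2 is the classical weighted sum of integrals [8]–[10]. The additional observation is that the shapes and strengths cancel from its settling-time integral. Oscillation in negative rings is also classical [12], and Lemma 3 gives a robust version for arbitrary shapes.

The principal new construction is Lemma 5. Without drifts, a chain of three nodes is time-reversible and has a two-parameter family of periodic orbits. A damping concentrated just below zero shifts the timing of an outer node while removing almost no energy. If the central node sends nonproportional signals, this shift makes the other branch supply energy in every period. Two further dampings then confine the motion.

**Remark 1.** For power-law shapes, (C3) says that a node with at least two reciprocal neighbors uses a single exponent toward all of them. Thus the chain

$$\dot x=f_1(x)+\varepsilon_1\lfloor y\rceil^{r},\quad \dot y=f_2(y)-\varepsilon_2x-\varepsilon_3z,\quad \dot z=f_3(z)+\varepsilon_4\lfloor y\rceil^{r'}$$

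is FxTS for all admissible drifts and positive strengths if and only if $r=r'$. □

### B. Second-order example

With two nodes, (C1) and (C3) hold automatically. Theorem 1 therefore gives the following result for the systems of [2, Prop. 1].

**Corollary 1.** Let $\psi_1,\psi_2$ satisfy Assumption 1, and consider

$$\dot x=f_1(x)+\sum_ka_k\lfloor y\rceil^{p_k},\qquad \dot y=f_2(y)+\sum_lb_l\lfloor x\rceil^{r_l},$$

where the sums are finite and nonempty. Fix the positive exponents and the signs of the nonzero coefficients. The system is FxTS for all admissible drifts and all coefficient magnitudes if and only if $a_kb_l<0$ for all $k,l$. In that case it is FxT ISS, and its unperturbed solutions settle within $T_1+T_2$. □

In particular, both the smallness condition and the exponent condition can be deleted from [1, Thm. 2]. An argument that ignores signs cannot prove this, because the conclusion becomes false when the sign of the coupling in the second equation of (1) is reversed.

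The numerical example in [1] has $\psi_1(s)=s^{1/3}+s^3$ and $\psi_2(s)=s^{1/2}+s^2$. For all $\varepsilon_1,\varepsilon_2,p,q,r>0$, its solutions settle within

$$T_1+T_2=\frac{3\sqrt2\,\pi}{8}+\frac{4\pi}{3\sqrt3}<4.09 .$$

### C. Fourth-order example

Two of the dampings in Lemma 5 are neither odd nor monotone. We next show that (C1) and (C2) remain insufficient when the drifts are fixed in advance, for instance as $f_i(s)=-\lfloor s\rceil^{1/3}-s^3$. Consider

$$\begin{aligned}
\dot x_1&=f_1(x_1)+\tfrac34\Lambda x_2^3,\\
\dot x_2&=f_2(x_2)-\Lambda\lfloor x_1\rceil^{1/3}-Kx_3,\\
\dot x_3&=f_3(x_3)+K\lfloor x_2\rceil^{r}-3\Lambda x_4,\\
\dot x_4&=f_4(x_4)+3\Lambda x_3 .
\end{aligned} \tag{5}$$

**Theorem 2.** Let the rates satisfy Assumption 1, and fix any admissible drifts. If $r=3$, then (5) is FxTS for all $K,\Lambda>0$. If $0<r\le1/4$, there is $K>0$ such that, for all sufficiently large $\Lambda$, the solutions from a nonempty open set stay bounded away from the origin. □

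*Proof.* For $r=3$, conditions (C1)–(C3) hold and Theorem 1 applies. Let $0<r\le1/4$, and write (5) as $\dot x=\Lambda F(x)+g(x)$, where $g$ contains the drifts and the terms in $K$.

Define $S$ on $[0,\pi/2]$ by $\theta=\sqrt2\int_0^{S(\theta)}(1-s^4)^{-1/4}ds$. The right-hand side equals $\pi/2$ when $S=1$. Extend $S$ by $S(\pi-\theta)=S(\theta)=-S(-\theta)$, and set $C=-(S')^3$. Then

$$C'=\tfrac34S^3,\qquad S'=-\lfloor C\rceil^{1/3},\qquad S^4+4|C|^{4/3}=1,$$

and $C(-\theta)=C(\theta)=-C(\pi-\theta)$. For $A,B>0$, put

$$x_1=A^3C(\theta),\quad x_2=AS(\theta),\quad x_3=B\sin\vartheta,\quad x_4=-B\cos\vartheta .$$

The Jacobian determinant of $(x_1,x_2)$ with respect to $(A,\theta)$ is $-\frac34A^3$. These are therefore $\mathcal C^1$ coordinates, with gradients in $(x_1,x_2)$ given by

$$\nabla A=\Big(\frac{4\lfloor C\rceil^{1/3}}{3A^2},\,S^3\Big),\qquad \nabla\theta=\Big(\frac{4S}{3A^3},\,-\frac{4C}{A}\Big).$$

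In these coordinates, $\dot x=F(x)$ reads $\dot A=\dot B=0$, $\dot\theta=1$, $\dot\vartheta=3$. Its solutions are unique and $2\pi$-periodic. With $\varphi=\vartheta-3\theta\in(-\pi,\pi)$, the map $I=(A,B,\varphi)$ is a first integral.

Let $\langle\cdot\rangle$ denote the mean over a period. We claim that

$$c_1:=-\langle S^3\sin3\theta\rangle>0,\qquad c_2:=\langle\lfloor S\rceil^r\sin3\theta\rangle>0 .$$

By symmetry, it suffices to integrate over $[0,\pi/2]$. There $S$ is concave, so $2\theta/\pi\le S\le\min\{1,\theta/\sqrt2\}$. Splitting the integral at $\pi/3$ gives

$$\int_0^{\pi/2}S^3\sin3\theta\,d\theta\le\frac{\pi^3-6\pi}{81\cdot2^{3/2}}-\Big(\frac23\Big)^3\frac13<\frac5{81}-\frac8{81}<0 .$$

On $[\pi/9,\pi/3]$ we have $S^r\ge(2/9)^{1/4}>2/3$. Hence $\int_0^{\pi/2}S^r\sin3\theta\,d\theta>\frac23\cdot\frac12-\frac13=0$, which proves the claim.

We now average $DI\,g$. Integration by parts gives $\langle C\cos3\theta\rangle=c_1/4$. The symmetries of $S$ and $C$ give $\langle Sf_1(A^3C)\rangle=\langle Cf_2(AS)\rangle=0$, so the drifts do not affect $\theta$ on average. The same holds for $\vartheta$. The mean of $DI\,g$ thus has the components

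$$\begin{aligned}
W_A&=Kc_1B\cos\varphi-D_1(A),\\
W_B&=Kc_2A^r\cos\varphi-D_2(B),\\
W_\varphi&=-K\big(c_2A^r/B+3c_1B/A\big)\sin\varphi .
\end{aligned}$$

The continuous functions $D_1,D_2$ come from the drifts. They do not depend on $K$, and they satisfy

$$D_1(A)\ge\langle|S|^3\psi_2(A|S|)\rangle,\qquad D_2(B)\ge\langle|\sin\vartheta|\,\psi_3(B|\sin\vartheta|)\rangle .$$

Since $s/(2\psi_i(s))\le\int_{s/2}^s dv/\psi_i(v)\to0$ as $s\to\infty$, Fatou's lemma gives $D_l(R)/R\to\infty$ for $l=1,2$.

Choose $K$ with $Kc_l>2D_l(1)$, and then $R>1$ with $D_l(R)>Kc_lR$, for $l=1,2$. The field $W$ then points strictly inward on every face of $[1,R]^2\times[-\pi/3,\pi/3]$. Lemma 4, applied in the time $\Lambda t$ with $\mu=1/\Lambda$, completes the proof. ∎

## IV. Worst-Case Settling Time without a Small-Gain Condition

In [2, Remark 2], the authors ask how the settling time of an interconnection depends on those of its subsystems. For the networks of Theorem 1, the worst case can be computed exactly.

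**Theorem 3.** Let Assumption 1 and (C1)–(C3) hold. The supremum of the settling time over all realizations and all solutions of (2) equals $T^\star$. □

*Proof.* Theorem 1 gives the upper bound. For the lower bound, fix $0<\eta<\min_iT_i/n$ and a chain of components that attains (3).

Each component is a tree with arcs in both directions along every edge (see the proof of Lemma 2). Root it at the node where the chain enters, choosing any root for the first component. Traverse it depth first, always leaving for last the branch that contains the node from which the chain continues. Once the component has been fully visited and the walk is at that node, pass to the next component.

The resulting walk uses no arc twice. Each step either enters a new node or returns from a fully visited subtree to its parent. We build a realization of the visited nodes and used arcs, one step at a time.

Say that this realization has a *pulse* at node $j$ and time $t^*$ if there are an initial state, a sign $\sigma$, and $\delta,m,\tau>0$ such that all $\delta$-solutions from that state satisfy

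$$\sigma x_j\ge m\ \text{ on }[t^*,t^*+\tau],\qquad \sigma u_j(x)\ge-\delta/4\ \text{ on }[t^*,\infty). \tag{6}$$

We claim that after each step there is a pulse at the current node with $t^*\ge\sum(T_i-\eta)$, where the sum is over the visited nodes.

For each node $k$, choose $R_k>m_k>0$ and $\delta_k>0$ with $\int_{m_k}^{R_k}ds/(\psi_k(s)+2\delta_k)>T_k-\eta/2$. Then

$$\dot\zeta\ge f_k^0(\zeta)-2\delta_k,\ \ \zeta(0)\ge R_k\quad\Longrightarrow\quad \zeta\ge m_k\ \text{ on }[0,T_k-\eta/2]. \tag{7}$$

This gives a pulse at the first node $k$ at time $T_k-\eta$, using the drift $f_k^0$.

Suppose that (6) holds and that the next arc $e$ goes from $j$ to $k$. Put $\sigma'=\sigma\sigma_e$, and add to $f_j$ the term

$$\phi(s)=-\tfrac\delta2\operatorname{sat}(s/\omega),$$

where $\omega>0$ will be chosen last. The drift remains admissible.

In both cases below we choose $\delta'\le\delta/8$, and the new $\delta'$-solutions restrict to $\delta$-solutions of the old realization. They therefore satisfy (6). If $t\ge t^*$ and $\sigma x_j\le-\omega$, then $\sigma\dot x_j\ge\delta/2-\delta/4-\delta'>0$. Hence $\sigma x_j\ge-\omega$ for all $t\ge t^*$. The contribution $v$ of the new arc to $\sigma'u_k$ thus satisfies

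$$v\ge\varepsilon_eh_e(m)\ \text{ on }[t^*,t^*+\tau],\qquad v\ge-\varepsilon_eh_e(\omega)\ \text{ on }[t^*,\infty). \tag{8}$$

*Case 1: $k$ is new.* Give it the drift $f_k^0$ and the initial value zero. It does not act on the old nodes. Set $\delta'=\min\{\delta_k,\delta/8\}$. By dominated convergence,

$$\int_{-\infty}^{R_k}\frac{ds}{f_k^0(s)+\varepsilon_eh_e(m)-\delta'}\to0\quad\text{as }\varepsilon_e\to\infty .$$

For large $\varepsilon_e$, we therefore have $\sigma'x_k(t^*+\tau)\ge R_k$, whatever the value of $x_k(t^*)$. Now choose $\omega$ with $\varepsilon_eh_e(\omega)\le\delta'/4$. By (7) and (8), there is a pulse at $k$ at time $t^*+\tau+T_k-\eta$.

*Case 2: $k$ is the parent of $j$.* Let $U$ be the set of visited nodes outside the subtree of $j$. No old arc enters $U$ from outside, and $t^*>\sum_{i\in U}T_i$ by the choice of $\eta$. Add $\phi$ also to the drifts of the nodes in $U\setminus\{k\}$. Then make the following choices in order.

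1. Choose $0<\rho\le\delta\tau/16$ such that $\int_0^\rho ds/\psi_k(s)\le\tau/4$, and such that $|x_U|\le\rho$ makes all old inputs $u_i$, $i\in U$, at most $\delta/8$ in modulus.
2. Choose $0<\bar\delta\le\delta/8$ such that all $\bar\delta$-solutions of the subnetwork $U$ satisfy $|x_U|\le\rho$ for $t\ge t^*$. By Lemma 2, one $\bar\delta$ works for all admissible drifts, and hence for all $\omega$.
3. The old $\delta$-solutions from the given state are bounded by some $\bar R$, by (4). Choose $\varepsilon_e$ with $\varepsilon_eh_e(\bar R+1)\le\bar\delta/2$, and set $\delta'=\varepsilon_eh_e(m)/3$.

By Lemma 1, the new $\delta'$-solutions are old $\delta$-solutions. Their $U$-coordinates are $\bar\delta$-solutions of the subnetwork with its modified drifts, so $|x_U|\le\rho$ for $t\ge t^*$. For $i\in U\setminus\{k\}$, the value $|x_i|$ then decreases at a rate of at least $\delta/4$ while $|x_i|\ge\omega$. Hence $|x_i|\le\omega$ for $t\ge t^*+\tau/4$.

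Choose $\omega$ so small that, from this time on, the modulus of the old input of $k$ plus $\varepsilon_eh_e(\omega)$ is at most $\delta'/4$. By (8), $\sigma'u_k\ge-\delta'/4$ for $t\ge t^*+\tau/4$, and

$$\sigma'\dot x_k\ge\sigma'f_k(x_k)+\delta'\quad\text{on }[t^*+\tau/4,\,t^*+\tau].$$

By the choice of $\rho$, this gives $\sigma'x_k(t^*+\tau/2)\ge0$. Take $0<m'\le\delta'\tau/8$ with $|f_k|\le\delta'/2$ on $[-m',m']$. Then $\sigma'x_k\ge m'$ on $[t^*+3\tau/4,t^*+\tau]$, which is a pulse at $k$.

The claim follows, and the last pulse has $t^*\ge T^\star-n\eta$. By (4) and item 2 of Lemma 1, we can add the unused nodes and arcs while keeping $x(t^*)\ne0$. Since $\eta$ is arbitrary, the proof is complete. ∎

**Remark 2.** Walks cannot be replaced by paths in (3). In a star with reciprocal arcs satisfying (C2) and (C3), a path contains at most three nodes. Its worst-case settling time is nevertheless $T_1+\dots+T_n$. □

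## V. Conclusion

For scalar nodes and couplings satisfying Assumption 1, we characterized the signed networks that are FxTS for all admissible drifts and all strengths, and we computed their worst-case settling time. The second-order system of [1] belongs to this class for all exponents. With three nodes, an arbitrarily small mismatch of exponents can already take a network out of it. We have not determined the exact criterion when only monotone drifts are allowed. In that setting, Theorem 1 shows that (C1)–(C3) suffice, and Theorem 2 shows that the linear conditions (C1) and (C2) do not.

## VI. Appendix

Assumption 1 is in force throughout.

**Lemma 2.** Let (C1)–(C3) hold, and fix the strengths and $\kappa\in(0,1)$. There are $\alpha,\varrho\in\mathcal K_\infty$ and $T\in\mathcal K$, with $T\le T^\star/(1-\kappa)$, such that (4) holds for all admissible drifts and all bounded additive inputs $d$. □

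*Proof.* Let $\mathcal S$ be a strongly connected component. Every arc in $\mathcal S$ lies on a cycle, so by (C1) it has a reverse arc. By (C1) again, the underlying simple undirected graph is a tree. By (C2), the arcs from $j$ to $i$ in $\mathcal S$ all have one sign, and those from $i$ to $j$ have the other.

For $j\in\mathcal S$, define $h_j$ as follows.

- If $j$ has one neighbor in $\mathcal S$, let $h_j=\sum\varepsilon_eh_e$, summed over the arcs to that neighbor.
- If $j$ has several, (C3) makes all its outgoing shapes in $\mathcal S$ proportional. Let $h_j$ be one of them.
- If $j$ has none, let $h_j(s)=s$.

The equations of $\mathcal S$ become

$$\dot x_i=f_i(x_i)+\sum_{j\in\mathcal S}c_{ij}h_j(x_j)+v_i,$$

where $v$ collects $d$ and the inputs from upstream components. Here $c_{ij}c_{ji}<0$ on the edges of the tree, and $c_{ij}=0$ otherwise. Moving outward from a root, choose $\pi_i>0$ with $\pi_ic_{ij}=-\pi_jc_{ji}$. Define the $\mathcal K_\infty$ functions

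$$H_i(s)=\pi_i\int_0^sh_i,\qquad D_i=\pi_ih_i\psi_i,\qquad G=\sum_{i\in\mathcal S}H_i\circ D_i^{-1},\qquad \Psi=G^{-1}.$$

Let $V=\sum_iH_i(|x_i|)$ and $D=\sum_iD_i(|x_i|)$. Since $|x_i|\le D_i^{-1}(D)$, we have $V\le G(D)$, that is, $D\ge\Psi(V)$. Changing variables in Stieltjes integrals gives

$$\int_0^\infty\frac{ds}{\Psi(s)}=\int_0^\infty\frac{dG(s)}{s}=\sum_{i\in\mathcal S}\int_0^\infty\frac{dH_i(s)}{D_i(s)}=\sum_{i\in\mathcal S}T_i. \tag{9}$$

The internal couplings cancel in $\dot V$, so $\dot V\le-D+\sum_i\pi_ih_i(|x_i|)|v|$. Distinguishing whether $\psi_i(|x_i|)\ge2|v|/\kappa$ or not, we obtain

$$\dot V\le-(1-\tfrac\kappa2)D+\gamma(|v|),\qquad \gamma(s)=s\sum_i\pi_ih_i\big(\psi_i^{-1}(2s/\kappa)\big).$$

With $\chi(s)=G(2\gamma(s)/\kappa)$, it follows that

$$V\ge\chi(|v|)\quad\Longrightarrow\quad\dot V\le-(1-\kappa)\Psi(V).$$

None of $V,\Psi,\chi$ depends on the drifts.

Suppose that $|v|\le a$ from time $t_0$ on. Then $V\le\max\{V(t_0),\chi(a)\}$ from $t_0$ on. Moreover, $V\le\chi(a)$ after a further time of at most $(1-\kappa)^{-1}\int_0^{V(t_0)}ds/\Psi(s)$.

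Apply the first bound to the components in topological order. This gives forward completeness and $|x(t)|\le\alpha(r)$. The waiting time of $\mathcal S$ is then at most a class $\mathcal K$ function of $r$, which by (9) is bounded by $(1-\kappa)^{-1}\sum_{i\in\mathcal S}T_i$. Apply the second bound in the same order. Waiting times add along chains of components, which gives the second estimate in (4). ∎

**Lemma 3.** A cycle sustains motion if it is positive or has length $N\ge3$. □

*Proof.* Let $\sigma$ be the sign of the cycle. Absorb the strengths into the shapes, choosing them so that $h_i(1)=1$. Take the same damping $g(s)=-M\operatorname{sgn}(s)(|s|-2)_+$ at all nodes, with $M>1+\max_ih_i(3)$.

After changing the signs of some states and setting $x_{i+N}=\sigma x_i$ and $h_{i+N}=h_i$, a $\delta$-solution satisfies

$$\dot x_{i+1}=g(x_{i+1})+h_i(x_i)+d_{i+1},\qquad i\in\mathbb Z .$$

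For $\delta<1$, the cube $[-3,3]^N$ is forward invariant. Let $O=(1,3)^N$. If $\sigma=1$, then $[1,3]^N$ is also forward invariant, and we are done.

Let $\sigma=-1$ and $N\ge3$. Set $m=\frac12(1-\max_i\int_0^1h_i)>0$, and choose $\delta<\min_ih_i(m)$ so small that

$$1-\frac{1-2m+4\delta}{1-\delta}>m. \tag{10}$$

Suppose that $x_{i-N+2},\dots,x_i\ge1$ at a time $t_i$. This holds for $i=N$ with $t_N=0$. Let $t_{i+1}\ge t_i$ be the first time at which $x_{i+1}\ge1$ or $x_{i-N+2}\le m$.

On $[t_i,t_{i+1}]$, the states $x_{i-N+3},\dots,x_i$ stay at least $1$, because each in turn has a positive derivative near that level. This list contains $x_i$ since $N\ge3$. Hence $\dot x_{i+1}\ge1-\delta$, which gives

$$t_{i+1}-t_i\le\frac4{1-\delta},\qquad \int_{t_i}^{t_{i+1}}h_{i+1}(x_{i+1})_+\,dt\le\frac{1-2m}{1-\delta}.$$

While $x_{i-N+2}\in[m,1]$, its derivative is at least $-h_{i+1}(x_{i+1})-\delta$. By (10), it cannot reach $m$. Thus $x_{i+1}(t_{i+1})\ge1$, and the induction continues.

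We have $x_i(t_i)\ge1$ and $x_i(t_{i+N})\le-1$. Since velocities are bounded, $t_i\to\infty$. Therefore $1\le\max_l|x_l(t)|\le3$ for all $t\ge0$. ∎

The next lemma is a form of first-order averaging [13] that needs no Lipschitz condition.

**Lemma 4.** Let $F,g$ be continuous vector fields. Let $I$ be a $\mathcal C^1$ map from an open set into $\mathbb R^k$ with $DI\,F=0$, and let $\mathcal B\subset\mathbb R^k$ be a compact box. Suppose that $\mathcal T=I^{-1}(\mathcal B)$ is a compact union of periodic orbits of $F$. Suppose also that the solution $\Phi_t(X)$ from each $X\in\mathcal T$ is unique and has a period $P(X)>0$ that is continuous in $X$. Assume that

$$W(X)=\int_0^{P(X)}(DI\,g)(\Phi_t(X))\,dt$$

points strictly inward across every face of $\mathcal B$ that contains $I(X)$. Then, given a neighborhood of $\mathcal T$, for all small $\mu>0$ the $\mu^2$-solutions of $\dot X=F(X)+\mu g(X)$ from $\mathcal T$ stay in that neighborhood. □

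*Proof.* By uniqueness and the Arzelà–Ascoli theorem, such a solution from $X_0$ approaches $\Phi_t(X_0)$ on $[0,P(X_0)]$ as $\mu\to0$. The convergence is uniform in $X_0\in\mathcal T$ and in the solution. Since $DI\,F=0$,

$$I(X(P(X_0)))=I(X_0)+\mu W(X_0)+o(\mu)$$

uniformly. The function $W$ is continuous, so its inward component is bounded below by a positive constant near each face. For small $\mu$, it follows that $X(P(X_0))\in\mathcal T$. The periods are bounded away from zero, and iteration proves the lemma. ∎

**Lemma 5.** Let two negative cycles of length two share exactly one node, and suppose that the arcs leaving this node have nonproportional shapes. Then their union sustains motion. □

*Proof.* Give three of the arcs unit strength and the fourth strength $\varepsilon$. After sign changes, the system without drifts is $\dot X=F_\varepsilon(X)$, where $X=(x,y,z)$ and

$$\dot x=a_1(y),\qquad \dot y=-b_1(x)-\varepsilon b_2(z),\qquad \dot z=a_2(y). \tag{11}$$

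The ratio $w=a_1/a_2$ is $\mathcal C^1$ and nonconstant on $(0,\infty)$. Exchanging the outer nodes replaces $w$ by $1/w$, so we may label them such that $w'(Y_0)<0$ for some $Y_0>0$.

*Step 1: regularity of the flow.* Call a point *regular* if at most one coordinate vanishes there and that coordinate has nonzero velocity. If no coordinate vanishes, (11) is $\mathcal C^1$ near the point. Otherwise, take the vanishing coordinate as the independent variable, and the other two coordinates and $t$ as the unknowns.

The resulting equation is continuous and has continuous partial derivatives with respect to the unknowns and $\varepsilon$. The solutions of such an equation are unique and jointly $\mathcal C^1$ in the independent variable, the initial data and the parameter [14, Ch. V, Thm. 3.1]. By the implicit function theorem, the flow of (11) is unique and $\mathcal C^1$ in $(t,X,\varepsilon)$ near any compact orbit segment consisting of regular points.

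*Step 2: periodic orbits.* Let $H(x,y)=\int_0^xb_1+\int_0^ya_1$. For $\xi\ge0$ and $E>H(\xi,0)$, define $\eta(E,\xi)>0$ by $H(\xi,\eta)=E$, and put $Y(E)=\eta(E,0)$. For $\lambda>0$, the function

$$\Theta(E,\xi)=\frac1{a_1(Y(E))\,w(Y(E))}-\frac{\lambda}{a_2(\eta(E,\xi))}$$

is strictly decreasing in $\xi$.

Let $E_0=H(0,Y_0)$, and choose small $0<\xi_-<\xi_+$. Choose $\lambda$ so that $\Theta(E_0,\cdot)$ vanishes between them, and then choose $E_1>E_0$ close to $E_0$. In this way we obtain

$$w'<0\ \text{ on }[\eta(E_0,\xi_+),Y(E_1)],\qquad \Theta(E,\xi_-)>0>\Theta(E,\xi_+)\ \text{ for }E\in[E_0,E_1]. \tag{12}$$

Set $\mathcal B=[E_0,E_1]\times[\xi_-,\xi_+]$.

For $\varepsilon=0$, follow the orbit through $(\xi,\eta(E,\xi),0)$ in both time directions until $y=0$. On this *upper arc*, $x$ and $z$ increase strictly. The arc starts with $x,z<0$, crosses $x=0$, then crosses $z=0$, and ends with $x,z>0$. All its points are regular. By Step 1 and transversality, the same description holds for $(E,\xi)$ near $\mathcal B$ and small $|\varepsilon|$.

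System (11) is invariant under $(t,y)\mapsto(-t,-y)$. The upper arc and its reflection therefore form a periodic orbit, whose period depends continuously on $(E,\xi,\varepsilon)$. These orbits fill an open set that excludes the origin. Let $I=(I_1,I_2)$ assign to each point the label $(E,\xi)$ of its orbit. By Step 1, $I$ is $\mathcal C^1$ in $(X,\varepsilon)$. It is even in $y$ and satisfies $DI\,F_\varepsilon=0$.

*Step 3: derivatives of $I$.* On the section $z=0$, $y>0$, we have $I=(H(x,y),x)$. The identities $DI\,F_\varepsilon=0$ and $b_2(0)=0$ then give

$$\partial_zI(\xi,\eta,0)=(0,-w(\eta)). \tag{13}$$

Let $X_*=(0,y_*,z_*)$ be the point at which the upper arc crosses $x=0$. For $X$ near $X_*$, let $(\hat x,\hat y)(\zeta;X)$ be the first two coordinates of the point at which the upper arc through $X$ meets $z=\zeta$. These functions are $\mathcal C^1$ in $(\zeta,X,\varepsilon)$ for $\zeta$ near $[z_*,0]$. Along the arc, $dH/dz=-\varepsilon b_2(z)w(y)$. Hence

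$$I_1(X)=H(x,y)+\varepsilon\int_z^0|b_2(\zeta)|\,w(\hat y(\zeta;X))\,d\zeta .$$

Since $\partial_xH=0$ at $x=0$, we obtain

$$\partial_xI_1(X_*)=\varepsilon J_\varepsilon,\qquad J_\varepsilon=\int_{z_*}^0|b_2(\zeta)|\,w'(\hat y)\,\partial_x\hat y(\zeta;X_*)\,d\zeta, \tag{14}$$

where $J_\varepsilon$ is continuous in $(E,\xi,\varepsilon)$.

Now let $\varepsilon=0$. Then $y_*=Y(E)$ and $F_0(X_*)=(a_1(Y),0,a_2(Y))$. As functions of $X$, both $\hat x$ and $\hat y$ are constant along the flow. They depend on $z$ and $\zeta$ only through $\zeta-z$. At $X_*$, these two facts give

$$\partial_x(\hat x,\hat y)=-\frac{\partial_z(\hat x,\hat y)}{w(Y)}=\frac{\partial_\zeta(\hat x,\hat y)}{w(Y)}=\frac1{w(Y)}\Big(w(\hat y),\,-\frac{b_1(\hat x)}{a_2(\hat y)}\Big).$$

For $\zeta\in(z_*,0]$ we have $\hat x>0$, so $\partial_x\hat y<0$. Also $w'(\hat y)<0$ by (12). Since $I_2=\hat x(0;\cdot)$, we conclude that, for $\varepsilon=0$ and $(E,\xi)\in\mathcal B$,

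$$J_0>0,\qquad \partial_xI_2(X_*)=\frac{w(\eta)}{w(Y)}. \tag{15}$$

*Step 4: the dampings.* Fix $\bar Y\in(Y(E_0),Y(E_1))$. For $\nu>0$, let $\phi_\nu\ge0$ be continuous, supported in $[-2\nu,-\nu]$, and of integral one. For $\varepsilon,M>0$, the three components of

$$g(X)=\big(\phi_\nu(x),\ -\varepsilon M\operatorname{sgn}(y)(|y|-\bar Y)_+,\ \lambda\phi_\nu(z)\big)$$

are dampings. Define

$$L_\varepsilon=\oint\partial_yI\,\operatorname{sgn}(y)(|y|-\bar Y)_+\,dt\in\mathbb R^2,$$

where the integral is over one period. It is continuous in $(E,\xi,\varepsilon)$.

Each orbit crosses $x=0$ twice, with speed $a_1(y_*)$, and crosses $z=0$ twice, with speed $a_2(\eta)$. Recall that $I$ is even in $y$. By (13) and (14), as $\nu\to0$ the field $W=\oint DI\,g\,dt$ converges uniformly on $\mathcal B$ to the field $\bar W$ with components

$$\bar W_1=\varepsilon\Big(\frac{2J_\varepsilon}{a_1(y_*)}-ML_{\varepsilon,1}\Big),\qquad \bar W_2=\frac{2\,\partial_xI_2(X_*)}{a_1(y_*)}-\frac{2\lambda w(\eta)}{a_2(\eta)}-\varepsilon ML_{\varepsilon,2}.$$

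For $\varepsilon=0$ we have $I_1=H$, so $L_{0,1}=\oint a_1(|y|)(|y|-\bar Y)_+\,dt$. This is zero at $E=E_0$ and positive at $E=E_1$. Since $J_0>0$, we can fix $M$ such that, for $\varepsilon=0$, the bracket in $\bar W_1$ is positive at $E=E_0$ and negative at $E=E_1$.

By (15), $\bar W_2=2w(\eta)\Theta$ for $\varepsilon=0$. By (12), this is positive at $\xi=\xi_-$ and negative at $\xi=\xi_+$.

By continuity, $\bar W$ points strictly inward on all four sides of $\mathcal B$ for some small $\varepsilon>0$. Fix this $\varepsilon$. The same then holds for $W$ when $\nu$ is small. By Lemma 4, the dampings $\mu g_i$ with small $\mu>0$ sustain motion, with $\delta=\mu^2$, $O=I^{-1}(\operatorname{int}\mathcal B)$, and $\mathcal C$ a compact neighborhood of $I^{-1}(\mathcal B)$ that excludes the origin. ∎
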